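\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\num}{num}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
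\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{The exceptional set and the denominators of Moore--Penrose inverses over fields of rational functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a matrix $A$ of rational functions in several parameters over a field with involution, and we assume that its Moore--Penrose inverse exists. Sendra recently showed that the closed form of the pseudoinverse of a polynomial matrix can be specialized exactly where the rank does not drop, provided that the field is a Moore--Penrose field and the parameter value is fixed by the involution. We give a necessary and sufficient condition without these two restrictions, at every value where $A$ is defined. We also determine the reduced denominator of the pseudoinverse with its multiplicities, and we show that the inverted invariant factors of the pseudoinverse interlace with the invariant factors of $A$. For real polynomial matrices in one parameter we prove a complete converse. Given the size, the rank and a bound on the degree, a pair of Smith--McMillan forms belongs to a matrix and its pseudoinverse if and only if it satisfies the interlacing, a condition at the real points and one degree inequality. In that setting we obtain the exact list of possible denominators, and degree bounds that are attained for every admissible Smith form unless the matrix is square and nonsingular.
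\end{abstract}

\noindent\textbf{Keywords:} Moore--Penrose inverse, specialization, rational function field, Smith--McMillan form, interlacing, degree bound, trace form.

\noindent\textbf{MSC 2020:} 15A09, 15A21, 15A29, 15A54, 11E12.

\section{Introduction}

When the coefficients of a linear system depend on parameters $u_1,\dots,u_\ell$, the Moore--Penrose inverse $A^\dagger$ of its matrix can be computed once, as a matrix of rational functions, and evaluated afterwards. The evaluation may fail in two ways. The closed form may have a pole, or it may return a matrix that is not the pseudoinverse of the evaluated one. The values where this happens form the exceptional set.

Three questions arise about this set. The first is where it lies. The answer is known for the values fixed by the involution, which over $\C$ are the real ones. The closed form may also be correct at other values, and we would like to recognize them.

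The second concerns multiplicities. The size of the closed form and its growth near a pole depend on the denominator of $A^\dagger$ as a polynomial, and not only on its zeros.

The third is the inverse question. Once the size, the rank and the degree of $A$ are fixed, which poles, with which multiplicities, can $A^\dagger$ have? The answer tells us whether a list of necessary conditions is complete.

\subsection{Background}

Bapat, Bhaskara Rao and Prasad \cite{BBP} expressed the pseudoinverse over an integral domain through the maximal minors. Sendra and Sendra \cite{SS} introduced Moore--Penrose fields, over which every matrix has a pseudoinverse. They proved that specialization is correct at a value fixed by the involution if no denominator vanishes there, and they showed by an example that it can fail at other values. Sufficient conditions for outer inverses are given in \cite{SCLSS}.

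The closest work is that of Sendra \cite{Sendra}. Let $A$ be a polynomial matrix of rank $r$ and degree at most $\delta$ over a Moore--Penrose field, and let $S$ be the sum of the norms of its $r\times r$ minors. The main result there, \cite[Cor.~18]{Sendra}, says that among the values fixed by the involution the exceptional ones are the zeros of $S$, that is, the points where the rank drops. The denominator of $A^\dagger$ divides $S$, and the degrees of the numerator and of the denominator are at most $(2r-1)\delta$ and $2r\delta$ \cite[Thm.~17]{Sendra}. In that paper all other parameter values are exceptional by definition, the multiplicities are not determined, and the sharpness of the bounds for general $r$ and $\delta$ is left unproved \cite[Rems.~19 and 20]{Sendra}. For real polynomial matrices in one variable, Kafetzis and Karampetakis \cite{KK} describe the finite poles and the structure at infinity of the pseudoinverse.

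Interlacing of invariant factors goes back to Marques de S\'a \cite{Sa} and Thompson \cite{Thompson}. The existence of a polynomial matrix with prescribed degree and eigenstructure was settled by De Ter\'an, Dopico and Van Dooren \cite{DDV}, and the minimal indices of the row and column spaces were added in \cite{BDMR}. These data do not determine the poles of the pseudoinverse, which also depend on the inner product. The method that we use to control them comes from Hanselka \cite{Hanselka}. Following Bender \cite{Bender}, he used scaled trace forms to construct symmetric matrices over $\R[u]$ with a given characteristic polynomial. Factorizations of a given Gram matrix over $\R[u]$ are studied in \cite{HS}.

\subsection{Contributions}

The first two answers hold for rational matrices in any number of parameters over any field with involution, as long as $A^\dagger$ exists. First, we characterize correct specialization at every value where $A$ is defined, in terms of the maximal minors of $A$ (Theorem~\ref{thm:spec}). This contains \cite[Cor.~18]{Sendra}. Second, we determine the reduced denominator of $A^\dagger$ (Theorem~\ref{thm:den}). If $A$ is $m\times n$ of rank $r$, with invariant factors $e_1,\dots,e_r$, and those of $A^\dagger$ are $1/f_r,\dots,1/f_1$, we give a formula for the $f_j$ and prove that
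\[
 e_j\mid f_j\mid e_{j+m+n-2r}.
\]

Third, and this is the deepest of the three results, we prove a complete converse for real polynomial matrices in one parameter (Theorem~\ref{thm:converse}). Two divisibility chains $(e_j)$ and $(f_j)$ come from a matrix of degree at most $\delta$ if and only if they interlace as above, no $f_j/e_j$ has a real zero, and $\sum_j\deg(e_jf_j)\le2r\delta$. As a consequence, unless $m=n=r$, a real polynomial $q$ is the denominator of such a pseudoinverse if and only if its degree plus the number of its real zeros, with multiplicities, is at most $2r\delta$. It also follows that the bounds of \cite{Sendra} are attained for all $r$ and $\delta$.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:den} treats the denominator and the exceptional set, Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:degrees} applies the results to degree bounds.

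\section{The pseudoinverse over a parametric field}
\label{sec:prelim}

\subsection{Notation}

Let $K$ be a field with an involutory automorphism $a\mapsto\bar a$, possibly the identity. Put $P=K[u_1,\dots,u_\ell]$ and $F=K(u_1,\dots,u_\ell)$. The involution acts on $F$ through the coefficients, so that $\bar g(\alpha)=\overline{g(\bar\alpha)}$ for $g\in P$ and $\alpha\in K^\ell$. We write $A^*$ for the transpose of $\bar A$. The Moore--Penrose inverse $A^\dagger$ is the solution of
\[
 AXA=A,\qquad XAX=X,\qquad (AX)^*=AX,\qquad (XA)^*=XA,
\]
which is unique when it exists. We call these equations (P1)--(P4). The field $K$ is a \emph{Moore--Penrose field} if $\sum_ia_i\bar a_i=0$ forces all $a_i=0$. In that case every matrix over $K$ or over $F$ has a pseudoinverse \cite[Thms.~4 and 12]{SS}.

For a matrix $Z$ over $F$, $\den(Z)$ is the least common multiple of the reduced denominators of its entries, and $\num(Z)=\den(Z)Z$. For $g,h\in F^\times$ we write $g\mid h$ when $h/g\in P$. Greatest common divisors in $F$ are defined by taking the least order $v_\pi$ at each irreducible $\pi\in P$, and equalities between them are understood up to $K^\times$. If $Z$ has rank $r$, we put
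\[
 \Delta_j(Z)=\gcd\{j\times j\text{ minors of }Z\},\qquad
 e_j(Z)=\Delta_j(Z)/\Delta_{j-1}(Z)\qquad(1\le j\le r),
\]
with $\Delta_0=1$. The numbers $v_\pi(e_j(Z))$ are the exponents of the Smith form of $Z$ over the valuation ring of $\pi$. Hence $e_1(Z)\mid\dots\mid e_r(Z)$, and for $\ell=1$ these are the diagonal entries of the Smith--McMillan form.

From now on $A\in F^{m\times n}$ has rank $r\ge1$, we assume that $A^\dagger$ exists, and
\[
 k=m+n-2r,\qquad f_j(A)=1/e_{r+1-j}(A^\dagger)\quad(1\le j\le r).
\]
We omit the argument when it is $A$. Thus $f_1\mid\dots\mid f_r$, and since $1/f_r$ is the gcd of the entries of $A^\dagger$,
\begin{equation}\label{eq:denf}
 \den(A^\dagger)=\num(f_r).
\end{equation}
Let $C_r(A)=(\det A[I,J])_{|I|=|J|=r}$ be the matrix of maximal minors. We write $C_r(A)=\Delta_r\Pi$, so that $\Pi$ is a polynomial matrix with coprime entries, and we define
\[
 \sigma=\sum_{I,J}\overline{\Pi_{IJ}}\,\Pi_{IJ},\qquad
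 T=\Delta_r\,\sigma,\qquad
 S=\bar\Delta_r\,T=\sum_{I,J}\overline{\det A[I,J]}\,\det A[I,J].
\]

\begin{definition}
The matrix $A$ \emph{specializes properly} at $\alpha\in K^\ell$ if neither $\den(A)$ nor $\den(A^\dagger)$ vanishes at $\alpha$ and $A^\dagger(\alpha)$ is the pseudoinverse of $A(\alpha)$. The remaining values form the \emph{exceptional set}.
\end{definition}

\subsection{Three lemmas}

The three facts below are classical. We include the proofs because we need them without any positivity. In the first two, the matrices have entries in an arbitrary field with involution.

\begin{lemma}[range and kernel]\label{lem:range}
Let $Z$ have rank $r\ge1$, and let $X$ satisfy $ZXZ=Z$ and $XZX=X$. Then $X=Z^\dagger$ if and only if $C_r(X)$ is a nonzero multiple of $C_r(Z)^*$.
\end{lemma}

\begin{proof}
The matrix $X$ has rank $r$. For a matrix of rank $r$, $C_r$ is the outer product of Pl\"ucker vectors of its column space and of its row space. So the condition says that $\Ima X=\Ima Z^*$ and $\Ker X=\Ker Z^*$. The idempotent $ZX$ has image $\Ima Z$ and kernel $\Ker X$, and its adjoint has image $\Ima X^*$ and kernel $\Ker Z^*$. The equalities $\Ker X=\Ker Z^*$ and $\Ima X^*=\Ima Z$ are equivalent, so (P3) holds exactly when $\Ker X=\Ker Z^*$. In the same way (P4) holds exactly when $\Ima X=\Ima Z^*$.
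\end{proof}

\begin{lemma}[full-rank factorization]\label{lem:factor}
Let $Z=BDC$, where $B$, $D$, $C$ have rank $r$ and sizes $m\times r$, $r\times r$, $r\times n$. Then $Z^\dagger$ exists if and only if $G_1=B^*B$ and $G_2=CC^*$ are nonsingular, and in that case
\[
 Z^\dagger=C^*(G_1DG_2)^{-1}B^*.
\]
\end{lemma}

\begin{proof}
If $X=Z^\dagger$ exists, then $Z=X^*Z^*Z=ZZ^*X^*$. So $Z^*Z$ and $ZZ^*$ have rank $r$, and $G_1$ and $G_2$ are nonsingular. Conversely, the displayed matrix $X$ gives $ZX=BG_1^{-1}B^*$ and $XZ=C^*G_2^{-1}C$, and (P1)--(P4) follow.
\end{proof}

Apply this to $A$. By Cauchy--Binet, $S=\det G_1\cdot\det D\cdot\overline{\det D}\cdot\det G_2\ne0$, and taking maximal minors in the lemma gives the known formula (compare \cite{BBP})
\begin{equation}\label{eq:compound}
 C_r(A^\dagger)=C_r(A)^*/S=\Pi^*/T.
\end{equation}

\begin{lemma}[interlacing]\label{lem:interlace}
Let $\Oo$ be a discrete valuation ring with uniformizer $\pi$. Let $Z$ be a nonsingular $r\times r$ matrix over its fraction field, and let $G\in\Oo^{r\times r}$ be nonsingular, with cokernel generated by $g$ elements. Let $\lambda_1\le\dots\le\lambda_r$ be the Smith exponents of $Z$, and $\mu_1\le\dots\le\mu_r$ those of $GZ$ or of $ZG$. Then $\lambda_j\le\mu_j$ for all $j$, and $\mu_j\le\lambda_{j+g}$ for $j\le r-g$.
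\end{lemma}

\begin{proof}
By transposing and scaling, it suffices to treat $GZ$ with $Z$ over $\Oo$. The module $W=\coker GZ$ contains $W'=G\Oo^r/GZ\Oo^r\cong\coker Z$, and $W/W'=\coker G$. Let $n_i(W)$ be the number of exponents of $W$ that exceed $i$. It equals the dimension of the socle of $\pi^iW$, and also the least number of generators of $\pi^iW$. Now $\pi^iW'\subseteq\pi^iW$, with a quotient generated by $g$ elements. Therefore $n_i(W')\le n_i(W)\le n_i(W')+g$. Take $i=\mu_j$ in the first inequality and $i=\lambda_{j+g}$ in the second.
\end{proof}

\section{The denominator and the exceptional set}
\label{sec:den}

\subsection{The reduced denominator}

We need polynomial matrices $L$ and $R$ such that
\begin{equation}\label{eq:LR}
 \Ima L=\Ima A,\qquad \Ker R=\Ker A,\qquad \Delta_r(L)=\Delta_r(R)=1.
\end{equation}
If $A$ is polynomial and $\Delta_r=1$, we can take $L=R=A$. In general they can be read from the maximal minors. The matrix $\Pi$ has rank one, so by Gauss's lemma $\Pi=pq\T$, where each of the polynomial vectors $p$ and $q$ has coprime entries. Fix $J$ with $q_J\neq0$, and let $L$ be the juxtaposition of the matrices
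\[
 p_I\,A[:,J]\,A[I,J]^{-1}\qquad(p_I\ne0).
\]
By Cramer's rule every entry of $L$ is $0$ or $\pm p_{I'}$ for some $I'$. Every $p_I^{\,r}$ is a minor of order $r$ of $L$, so $\Delta_r(L)=1$. The transposed construction gives $R$.

\begin{theorem}[the denominator, with multiplicities]\label{thm:den}
Let $K$ be any field with involution, and let $A\in F^{m\times n}$ have rank $r\ge1$ and a pseudoinverse over $F$. Then:
\begin{enumerate}
\item[(a)] $f_1\cdots f_r=T$;
\item[(b)] $e_j\mid f_j$ for $1\le j\le r$, and $f_j\mid e_{j+k}$ for $1\le j\le r-k$;
\item[(c)] $f_j=e_j(L^*AR^*)$ for any $L$ and $R$ as in \eqref{eq:LR}.
\end{enumerate}
In particular,
\[
 \den(A^\dagger)=\num\left(\frac{T}{\Delta_{r-1}(L^*AR^*)}\right).
\]
\end{theorem}

\begin{proof}
The entries of $\Pi^*$ are coprime, so \eqref{eq:compound} gives $\Delta_r(A^\dagger)=1/T$. This is (a).

For (b) and (c) we compare orders at an irreducible $\pi\in P$. Let $\Oo$ be the ring of the $g\in F$ with $v_\pi(g)\ge0$ and $v_{\bar\pi}(g)\ge0$. It is a factorial ring with at most two primes, hence a principal ideal domain, and it is stable under the involution. The Smith form over $\Oo$ gives $A=BDC$, where $D\in\mathrm{GL}_r(F)$, the matrices $B$ and $C$ have entries in $\Oo$, $B$ has a left inverse over $\Oo$, and $C$ has a right inverse over $\Oo$. Then $C^*$ has a left inverse and $B^*$ a right inverse over $\Oo$.

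By Cauchy--Binet, the orders $v_\pi(\Delta_j)$ of a matrix do not change if we multiply it on the left by a left invertible matrix over $\Oo$, or on the right by a right invertible one. So Lemma~\ref{lem:factor} gives
\begin{equation}\label{eq:local}
 v_\pi(e_j)=v_\pi\bigl(e_j(D)\bigr),\qquad
 v_\pi(f_j)=v_\pi\bigl(e_j(G_1DG_2)\bigr).
\end{equation}
The map $B^*\colon\Oo^m\to\Oo^r$ is onto. Hence $\coker G_1$ is a quotient of $\Oo^m/B\Oo^r\cong\Oo^{m-r}$. Likewise $\coker G_2$ is generated by $n-r$ elements. Two applications of Lemma~\ref{lem:interlace}, over the valuation ring of $\pi$, give (b).

Since $\Ima L=\Ima B$ and $B$ has a left inverse over $\Oo$, we have $L=BL_1$ with $L_1$ over $\Oo$. The maximal minors of $L_1$ are coprime in $\Oo$, so $L_1$ has a right inverse over $\Oo$. Likewise $R=R_1C$, where $R_1$ has a left inverse over $\Oo$. Therefore $L^*AR^*=L_1^*(G_1DG_2)R_1^*$ has the same exponents at $\pi$ as $G_1DG_2$, and (c) follows from \eqref{eq:local}. The last formula combines (a), (c) and \eqref{eq:denf}.
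\end{proof}

\begin{corollary}[polynomial matrices]\label{cor:poly}
If $A$ is polynomial, then $\den(A^\dagger)=f_r$ and
\[
 e_r\mid\den(A^\dagger),\qquad
 \den(A^\dagger)\mid T/\Delta_{r-1},\qquad
 T\mid\den(A^\dagger)^r .
\]
So $\den(A^\dagger)$ and $T$ have the same irreducible factors. A factor that does not divide $\sigma$ has the same multiplicity in $\den(A^\dagger)$ as in $e_r$.
\end{corollary}

\begin{proof}
By (b) the $f_j$ are polynomials and $\Delta_{r-1}\mid f_1\cdots f_{r-1}$. Now use (a), the relations $f_j\mid f_r$, and the identity $\prod_j(f_j/e_j)=\sigma$.
\end{proof}

\begin{remark}[attribution]
Part (a) is an immediate consequence of the known formula \eqref{eq:compound}, and (c) is the full-rank factorization formula applied one prime at a time. For one real variable they overlap with the description of the poles in \cite{KK}, and we do not claim them in that case. We need them in several variables and with an involution, together with the interlacing (b).
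\end{remark}

\begin{example}[$S$ and the Smith form do not determine the denominator]\label{ex:two}
Over $\R(u)$ consider
\[
 A_1=\begin{pmatrix}1&0\\u&0\\0&1\\0&u\end{pmatrix},\qquad
 A_2=\begin{pmatrix}\sqrt2\,u&0\\-1&u\\0&-\sqrt2\\0&0\end{pmatrix}.
\]
Both have $e_1=e_2=1$ and, up to a constant, $S=(1+u^2)^2$. We apply (c) with $L=A_i$ and $R=I_2$. Since $A_1\T A_1=(1+u^2)I_2$, we get $\den(A_1^\dagger)=1+u^2$. The entries of $A_2\T A_2$ are coprime, so $\den(A_2^\dagger)=(1+u^2)^2$.

In the instances tested in \cite[Rem.~20]{Sendra}, coprime maximal minors were enough for the denominator to reach degree $2r\delta$. The matrix $A_1$ shows that this is not so in general, even when $\deg S=2r\delta$.
\end{example}

\subsection{Specialization at an arbitrary value}

\begin{theorem}[the exceptional set]\label{thm:spec}
Let $K$ and $A$ be as in Theorem~\ref{thm:den}, and let $\alpha\in K^\ell$ satisfy $\den(A)(\alpha)\ne0$. Then $T$ is defined at $\alpha$, and:
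\begin{enumerate}
\item[(a)] $\den(A^\dagger)(\alpha)\ne0$ if and only if $T(\alpha)\ne0$;
\item[(b)] $A$ specializes properly at $\alpha$ if and only if $T(\alpha)\neq0$ and $\Pi(\bar\alpha)$ is a nonzero multiple of $\Pi(\alpha)$;
\item[(c)] if $K$ is a Moore--Penrose field, the condition $T(\alpha)\ne0$ in \textup{(b)} can be replaced by $\rank A(\alpha)=r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\den(e_1)=\den(A)$ and $e_1\mid e_j\mid f_j$, all the $e_j$ and $f_j$ are defined at $\alpha$, and so are $\Delta_r$ and $T$. As $T=f_1\cdots f_r$ and $f_j\mid f_r$, we have $T(\alpha)\neq0$ if and only if $f_r(\alpha)\neq0$. With \eqref{eq:denf} this proves (a).

For (b) we may therefore assume that $T(\alpha)\ne0$. Then $\Delta_r(\alpha)\ne0$ and $\sigma(\alpha)\ne0$, so $\Pi(\alpha)\ne0$ and $A(\alpha)$ has rank $r$. The matrix $X=A^\dagger(\alpha)$ satisfies (P1) and (P2) for $A(\alpha)$, because these two equations do not involve the involution. By \eqref{eq:compound},
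\[
 C_r(X)=\Pi(\bar\alpha)^*/T(\alpha),\qquad\text{whereas}\qquad
 C_r(A(\alpha))^*=\overline{\Delta_r(\alpha)}\;\Pi(\alpha)^*.
\]
Lemma~\ref{lem:range} now gives (b).

For (c) we have just seen one implication. Suppose that $\rank A(\alpha)=r$ and $\Pi(\bar\alpha)=\lambda\Pi(\alpha)$ with $\lambda\ne0$. Then $\Delta_r(\alpha)\neq0$ and $\Pi(\alpha)\ne0$, and
\[
 \sigma(\alpha)=\sum_{I,J}\overline{\Pi_{IJ}(\bar\alpha)}\,\Pi_{IJ}(\alpha)
 =\bar\lambda\sum_{I,J}\overline{\Pi_{IJ}(\alpha)}\,\Pi_{IJ}(\alpha)\ne0 .
\]
Hence $T(\alpha)\ne0$.
\end{proof}

When $\bar\alpha=\alpha$ the proportionality is automatic, and (c) reduces to \cite[Cor.~18]{Sendra}. In general it says that the range and the kernel of $A$ take the same values at $\alpha$ and at $\bar\alpha$.

\begin{example}[nonreal values that are not exceptional]
Let $K=\C$ with conjugation. For $A=(1,\ u^2)$ specialization is proper exactly when $\alpha^2$ is real, that is, on the real and on the imaginary axis. For $A=(1,\ u^2,\ u^3+u)$ both $\alpha^2$ and $\alpha^3+\alpha$ must be real, so the proper values are the real ones and $\pm i$. At $\alpha=i$ the closed form $A\T/\bigl(1+u^4+(u^3+u)^2\bigr)$ returns $\frac12(1,-1,0)\T$, which is indeed the pseudoinverse of $(1,-1,0)$.
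\end{example}

\section{The denominators that occur}
\label{sec:converse}

In this section $K=\R$, $\ell=1$ and $F=\R(u)$. For a polynomial matrix $A$ we write $d_j(A)$ for the largest degree of a $j\times j$ minor, so that $d_1(A)$ is the degree of $A$.

\begin{theorem}[complete converse over {$\R[u]$}]\label{thm:converse}
Let $1\le r\le\min(m,n)$, $k=m+n-2r$, and let $\delta\ge0$ be an integer. Let $e_1\mid\dots\mid e_r$ and $f_1\mid\dots\mid f_r$ be monic polynomials in $\R[u]$. There is a matrix $A\in\R[u]^{m\times n}$ of rank $r$ and degree at most $\delta$, with $e_j(A)=e_j$ and $f_j(A)=f_j$ for all $j$, if and only if
\begin{enumerate}
\item[(C1)] $e_j\mid f_j$ for $1\le j\le r$, and $f_j\mid e_{j+k}$ for $1\le j\le r-k$;
\item[(C2)] no $f_j/e_j$ has a real zero;
\item[(C3)] $\sum_j\deg(e_jf_j)\le2r\delta$.
\end{enumerate}
Moreover, if \textup{(C1)} and \textup{(C2)} hold and $\nu_1\ge\dots\ge\nu_r$ are integers with $2\sum_j\nu_j=\sum_j\deg(e_jf_j)$, then there is a polynomial matrix $A$ of that size and rank, with these $e_j$ and $f_j$, such that $d_j(A)=\nu_1+\dots+\nu_j$ for all $j$.
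\end{theorem}

The conditions are necessary by Theorem~\ref{thm:den}. Indeed, (C1) is part (b). The product of the $f_j/e_j$ is $\sigma$, a sum of squares of polynomials without a common zero, which gives (C2). The product of the $e_jf_j$ is $S$, which gives (C3).

The difficulty in the converse is the degree. The poles of $A^\dagger$ depend on the inner products, so we cannot lower the degree of a matrix by unimodular operations. Instead we prescribe the characteristic polynomial of $A\T A$, whose trace controls the degree of $A$. We first solve the problem at each nonreal point, with enough freedom in that polynomial. We then show that local solutions with a common characteristic polynomial can be glued, and finally we choose the polynomial.

\subsection{Classical tools}

We use the following facts. A symmetric bilinear form on a lattice is \emph{unimodular} if its Gram matrix is invertible over the ring.

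\begin{enumerate}
\item[(F1)] Every unit of $\C[[t]]$ is a square. A nonsingular symmetric matrix over $\C[[t]]$ is congruent over that ring to a diagonal matrix of powers of $t$. In particular a unimodular form has an orthonormal basis.
\item[(F2)] A nondegenerate symmetric form over $\C((t))$ is determined by its dimension and its determinant modulo squares. This holds because it has a diagonalization with entries $1$ and $t$, and $\diag(t,t)$ and $\diag(1,1)$ are both hyperbolic.
\item[(F3)] (Euler.) If $\chi$ is a monic polynomial over a domain $\Oo$, with simple roots, and $\xi$ is the class of $x$ in $\Oo[x]/(\chi)$, then $(v,w)\mapsto\Tr(vw/\chi'(\xi))$ is a unimodular form on $\Oo[\xi]$ \cite[Rem.~2.2]{Hanselka}.
\item[(F4)] The integral closure of $\C[u]$ in a finite extension of $\C(u)$ has a divisible class group \cite[Thm.~4.1]{Hanselka}.
\item[(F5)] (Harder, Djokovi\'c.) A unimodular symmetric form over $\R[u]$ has an orthogonal basis, and its diagonal entries in that basis are nonzero constants \cite[Thm.~1.2]{Hanselka}.
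\item[(F6)] Given a lattice in an $\R(u)$-vector space, there is another one with arbitrarily prescribed completions at finitely many primes of $\R[u]$ and the same completions at the other primes \cite[\S81]{OMeara}.
\item[(F7)] (Kurtz \cite{Kurtz}.) If $a_0,\dots,a_r>0$ and $a_j^2>4a_{j-1}a_{j+1}$ for $0<j<r$, then $\sum_j(-1)^ja_jx^{r-j}$ has $r$ distinct positive roots.
\end{enumerate}

\subsection{The local problem}

Let $\Oo=\C[[t]]$, with the \emph{identity} involution. Let $Z$ be a matrix over $\Oo$ that has a pseudoinverse over $\C((t))$. Its \emph{type} is the pair $(\eps,\eta)$, where $\eps_1\le\dots\le\eps_r$ are the Smith exponents of $Z$ and $-\eta_r\le\dots\le-\eta_1$ are those of $Z^\dagger$.

\begin{lemma}[local models]\label{lem:local}
Let $0\le\eps_1\le\dots\le\eps_r$ and $\eta_1\le\dots\le\eta_r$ be integers with $\eps_j\le\eta_j$ for all $j$ and $\eta_j\le\eps_{j+k}$ for $j\le r-k$. There are integers $0\le h_1\le\dots\le h_r$, with $\sum_jh_j=\sum_j(\eps_j+\eta_j)$, that have the following property. For any $x_1,\dots,x_r\in\Oo$ with $\ord x_j=h_j$, there is $Z\in\Oo^{m\times n}$ of rank $r$ and type $(\eps,\eta)$ such that
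\[
 \det(xI_n-Z\T Z)=x^{n-r}\prod_j(x-x_j).
\]
\end{lemma}

\begin{proof}
If $k=0$, then $\eta=\eps$, and we take $h_j=2\eps_j$ and $Z=\diag(\sqrt{x_j})$.

Next let $m=r+1$ and $n=r$. We begin with an explicit case of the completion theorem of \cite{Sa,Thompson}. Put $c_1=0$, $c_{j+1}=c_j+\eta_j-\eps_j$, and
\[
 D=\diag(t^{\eps_1},\dots,t^{\eps_r}),\qquad
 B=\begin{pmatrix}I_r\\0\end{pmatrix},\qquad
 w=(t^{c_1},\dots,t^{c_{r+1}})\T .
\]
We claim that the square matrix $(BD\mid w)$ has Smith exponents $0,\eta_1,\dots,\eta_r$. Its determinant has order $c_{r+1}+\sum_j\eps_j=\sum_j\eta_j$. Let $j\le r$. A nonzero $j\times j$ minor that uses the last column has order $c_i+\sum_{l\in J}\eps_l$, with $|J|=j-1$ and $i\notin J$. For fixed $i$ the least such order is
\[
 c_i+\eps_1+\dots+\eps_{j-1}\quad\text{if } i\ge j,\qquad
 (c_i-\eps_i)+\eps_1+\dots+\eps_j\quad\text{if } i\le j.
\]
The sequence $c_i$ is nondecreasing, and $c_i-\eps_i$ is nonincreasing because $\eta_i\le\eps_{i+1}$. So the minimum occurs at $i=j$, where it equals $\eta_1+\dots+\eta_{j-1}$. The other minors have order at least $\eps_1+\dots+\eps_j$. This is not smaller, since $c_j-\eps_j\le-\eps_1\le0$. The claim follows.

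Let $b_1,\dots,b_{r+1}$ be the standard basis of $\Oo^{r+1}$. As $c_1=0$, the vectors $w,b_2,\dots,b_{r+1}$ form a basis too. In this second basis define a symmetric form $\beta$ by
\[
 \beta(w,w)=t^{c_{r+1}},\qquad \beta(w,b_{r+1})=1,\qquad \beta(b_i,b_i)=1\quad(2\le i\le r),
\]
all other products being zero. It is unimodular, and $\beta(w,y)$ is the last coordinate of $y$ for every $y$. By (F1) there is $U\in\mathrm{GL}_{r+1}(\Oo)$ with $\beta(y,y')=(Uy)\T Uy'$. Put $B_1=UB$ and $Z_1=B_1D$. The map
\[
 \Oo^{r+1}\to\Oo^r,\qquad y\mapsto B_1\T Uy=\bigl(\beta(b_i,y)\bigr)_{i\le r},
\]
is onto. Its kernel has rank one and contains the basis vector $w$, so it equals $\Oo w$. Hence
\[
 \coker(B_1\T B_1D)\cong\coker(BD\mid w),
\]
and $B_1\T B_1D$ is nonsingular with exponents $\eta_1,\dots,\eta_r$. By Lemma~\ref{lem:factor}, $Z_1^\dagger=(B_1\T B_1D)^{-1}B_1\T$. So $Z_1$ has type $(\eps,\eta)$.

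Let $h_1\le\dots\le h_r$ be the Smith exponents of $Z_1\T Z_1=DB_1\T B_1D$. Their sum is $\sum_j(\eps_j+\eta_j)$. By (F1), for any $x_j$ of order $h_j$ there is $V\in\mathrm{GL}_r(\Oo)$ with $V\T Z_1\T Z_1V=\diag(x_j)$. The matrix $Z=Z_1V$ has $Z^\dagger=V^{-1}Z_1^\dagger$, so it has the same type. This settles the case $m=r+1$, $n=r$.

For general $k\ge1$, split $\{1,\dots,r\}$ into its $k$ residue classes modulo $k$. On a class with $s\ge1$ elements the subsequences of $\eps$ and $\eta$ satisfy the hypothesis with $k=1$. The previous case then gives $s$ of the numbers $h_j$ and a block of size $(s+1)\times s$. To an empty class we assign a block of size $1\times0$. Keep $m-r$ of the $k$ blocks, transpose the other $n-r$, and let $Z$ be their direct sum, which has size $m\times n$. Transposing a block changes neither its type nor the nonzero eigenvalues of its Gram matrix. The pseudoinverse of a direct sum is the direct sum of the pseudoinverses. So $Z$ has the required properties.
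\end{proof}

\subsection{Gluing the local solutions}

For $\alpha$ in the open upper half-plane put $\Oo_\alpha=\C[[u-\alpha]]$ and $F_\alpha=\C((u-\alpha))$. These are the completions of $\R[u]$ and of $F$ at the prime $(u-\alpha)(u-\bar\alpha)$. The next proposition adapts the construction of \cite{Hanselka} to a map between two different spaces, with prescribed behaviour at finitely many primes. Step~2 of the proof is the argument of \cite[Cor.~4.2]{Hanselka}.

\begin{proposition}[local--global principle]\label{prop:glue}
Let $\chi=x^r-a_1x^{r-1}+\dots+(-1)^ra_r\in\R[u][x]$ have $r$ distinct positive roots for all but finitely many real values of $u$. Let $\Omega$ be the set of zeros of $a_r$ in the open upper half-plane. For each $\alpha\in\Omega$ let $Z_\alpha\in\Oo_\alpha^{m\times n}$ have rank $r$ and satisfy $\det(xI_n-Z_\alpha\T Z_\alpha)=x^{n-r}\chi$. Then there is $A\in\R[u]^{m\times n}$ of rank $r$ such that
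\[
 \det(xI_n-A\T A)=x^{n-r}\chi
 \qquad\text{and}\qquad
 A=U_\alpha Z_\alpha V_\alpha\quad(\alpha\in\Omega),
\]
where $U_\alpha$ and $V_\alpha$ are orthogonal matrices over $\Oo_\alpha$.
\end{proposition}

\begin{proof}
The polynomial $\chi$ is separable over $F$, and $a_r\neq0$. Let $E=F[x]/(\chi)$, let $\xi\in E^\times$ be the class of $x$, and put $E_\alpha=E\otimes_FF_\alpha$. For a unit $\theta$ of $E$ or of $E_\alpha$, we write $\langle\theta\rangle$ for that algebra with the nondegenerate form $\Tr(\theta vw)$.

\emph{Step 1: the local models as trace forms.} For every $\alpha$ in the upper half-plane we produce a matrix $Z_\alpha\in\Oo_\alpha^{m\times n}$, which is the given one if $\alpha\in\Omega$, and a unit $\theta_\alpha\in E_\alpha$, with the following property.
\begin{quote}
$(*)$ There is an isometric embedding $\iota\colon\langle\theta_\alpha\rangle\to F_\alpha^n$, whose image has orthogonal complement $\Ker Z_\alpha$, such that $Z_\alpha\iota$ is an isometric embedding of $\langle\theta_\alpha\xi\rangle$ in $F_\alpha^m$.
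\end{quote}
Let $\alpha\in\Omega$ and $W=Z_\alpha\T Z_\alpha$. The eigenvalue $0$ of $W$ has multiplicity $n-r=\dim\Ker Z_\alpha$. So $\Ker W=\Ker Z_\alpha$, and $F_\alpha^n$ is the orthogonal direct sum of $\Ima W$ and $\Ker Z_\alpha$. On $\Ima W$ the characteristic polynomial of $W$ is the separable polynomial $\chi$. Thus $\Ima W$ is a free $E_\alpha$-module of rank one, with $\xi$ acting as $W$. Choose a generator $g$ and put $\iota(v)=vg$. The linear form $v\mapsto g\T(vg)$ equals $\Tr(\theta_\alpha v)$ for some $\theta_\alpha\in E_\alpha$. Since $W$ is symmetric,
\[
 \iota(v)\T\iota(w)=\Tr(\theta_\alpha vw),\qquad
 \bigl(Z_\alpha\iota(v)\bigr)\T Z_\alpha\iota(w)=\Tr(\theta_\alpha\xi vw).
\]
The form on $\Ima W$ is nondegenerate, so $\theta_\alpha$ is a unit and $(*)$ holds.

If $\alpha\notin\Omega$, put $\theta_\alpha=1/\chi'(\xi)$. Here $a_r$ is a unit of $\Oo_\alpha$, so $\xi$ is a unit of $\Oo_\alpha[\xi]$. By (F3) this lattice is unimodular both in $\langle\theta_\alpha\rangle$ and in $\langle\theta_\alpha\xi\rangle$, and by (F1) it has an orthonormal basis for each form. Let $Z_\alpha$ be the matrix of the identity map in these two bases, bordered with zeros to size $m\times n$. Again $(*)$ holds.

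\emph{Step 2: one positive scaling factor.} The algebra $E'=\C(u)[x]/(\chi)$ is a product of finite extensions of $\C(u)$. Consider the integral closure of $\C[u]$ in it. The algebra $E_\alpha$ is the product of the completions of $E'$ at the primes $\mathfrak p$ above $\alpha$. Each completion is a field of Laurent series over $\C$, in which an element is a square exactly when its order is even.

Let $\mathfrak a$ be the product of the primes $\mathfrak p$, above points $\alpha$ of the upper half-plane, at which $\theta_\alpha$ has odd order. This product is finite, because $\theta_\alpha=1/\chi'(\xi)$ outside $\Omega$. By (F4), applied to each factor of $E'$, we have $\mathfrak a=z\mathfrak b^2$ for a unit $z$ of $E'$ and a fractional ideal $\mathfrak b$. Put $\theta=z\bar z\in E$, where the bar conjugates coefficients. The order of $z$ is even at every prime above the lower half-plane, so that of $\bar z$ is even at every prime above the upper one. Hence $\theta/\theta_\alpha$ is a square $s^2$ in $E_\alpha$ for every $\alpha$. Replacing $\iota(v)$ by $\iota(sv)$, we obtain $(*)$ with $\theta$ in place of $\theta_\alpha$.

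For all but finitely many real $\tau$, the specialization at $u=\tau$ of the quadratic form $\Tr(\theta v^2)$ is $\sum_i|z(\tau,x_i)|^2v(x_i)^2$, where the $x_i>0$ are the distinct roots of $\chi(\tau,x)$ and $z(\tau,x_i)\ne0$. For $\Tr(\theta\xi v^2)$ the $i$-th term has the extra factor $x_i$. So $\langle\theta\rangle$ and $\langle\theta\xi\rangle$ are positive definite at all but finitely many real points.

\emph{Step 3: the map over $F$.} Let $X=\langle\theta\rangle\perp X_0$. Here $X_0$ has dimension $n-r$ and, if $n>r$, Gram matrix $\diag(1,\dots,1,\det\langle\theta\rangle)$. Define $Y=\langle\theta\xi\rangle\perp Y_0$, of dimension $m$, in the same way. Both spaces are positive definite at all but finitely many real points. Let $\psi\colon X\to Y$ be the identity on $E$ and zero on $X_0$. Its adjoint $\psi\T$ is multiplication by $\xi$ on $E$ and zero on $Y_0$. Thus $\psi$ has rank $r$, and $\psi\T\psi$ has characteristic polynomial $x^{n-r}\chi$.

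Fix $\alpha$ in the upper half-plane. By $(*)$, the space $\Ker Z_\alpha$ has the same dimension and the same determinant modulo squares as $X_0\otimes F_\alpha$, so the two are isometric by (F2). The same holds for $Y_0\otimes F_\alpha$ and the orthogonal complement of $\Ima Z_\alpha$. Therefore $\iota$ and $Z_\alpha\iota$ extend to isometries
\begin{equation}\label{eq:isom}
 X\otimes F_\alpha\cong F_\alpha^n,\qquad Y\otimes F_\alpha\cong F_\alpha^m
\end{equation}
that carry $\psi$ to $Z_\alpha$.

\emph{Step 4: the lattices.} Take $\R[u]$-lattices $\Lambda_X\subset X$ and $\Lambda_Y\subset Y$ with $\psi\Lambda_X\subseteq\Lambda_Y$. They are unimodular outside a finite set of primes, which we enlarge to contain those of $\Omega$. We use (F6) to change the lattices at the primes of this set. At a nonreal prime we take the preimages of $\Oo_\alpha^n$ and $\Oo_\alpha^m$ under \eqref{eq:isom}. At a real prime $u-\tau$ we take any unimodular lattices. These exist: in a diagonalization over $F$ the diagonal entries are nonnegative on $\R$, so they have even order at $\tau$ and can be rescaled to units.

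The new lattices are unimodular at every prime. By (F5) and positivity they have orthonormal bases. Let $A\in F^{m\times n}$ be the matrix of $\psi$ in these bases. Then $A\T$ is the matrix of $\psi\T$, so $A\T A$ has the required characteristic polynomial. At every nonreal prime $\psi$ maps the first lattice into the second, so $A$ has no nonreal pole. The sum of the squares of its entries is the polynomial $a_1$, so it has no real pole either. Hence $A$ is polynomial. Finally, for $\alpha\in\Omega$ the matrices $A$ and $Z_\alpha$ represent $\psi$ in two pairs of orthonormal bases of the same $\Oo_\alpha$-lattices. This gives $U_\alpha$ and $V_\alpha$.
\end{proof}

\subsection{The choice of the characteristic polynomial}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We have shown that the conditions are necessary. Assume (C1) and (C2), and put $S_0=\prod_je_jf_j$. By (C2) its degree is even, say $2N$. It suffices to prove the last assertion of the theorem. Indeed, under (C3) we can take every $\nu_j$ equal to $\lceil N/r\rceil$ or $\lfloor N/r\rfloor$, and then $d_1(A)=\nu_1\le\delta$.

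Let $\Omega$ be the set of zeros of $S_0$ in the open upper half-plane. For $\alpha\in\Omega$, the orders $\eps_j=\ord_\alpha e_j$ and $\eta_j=\ord_\alpha f_j$ satisfy the hypothesis of Lemma~\ref{lem:local} by (C1). Let $h_j(\alpha)$ be the integers given by that lemma, and define
\[
 H_j=\prod_{\tau\in\R}(u-\tau)^{2\ord_\tau e_j}
 \prod_{\alpha\in\Omega}\bigl((u-\alpha)(u-\bar\alpha)\bigr)^{h_j(\alpha)} .
\]
These polynomials are nonnegative on $\R$ and satisfy $H_1\mid\dots\mid H_r$. By (C2) their product is $S_0$. Choose $\rho=u^2+c$, with $c>0$, coprime to $S_0$. For a real number $M>0$, to be fixed later, put $a_0=1$ and
\[
 y_j=H_j\,\rho^{\,\nu_j-\frac12\deg H_j},\qquad
 a_j=M^{j(r-j)}\,y_1\cdots y_j,\qquad
 \chi=\sum_{j=0}^r(-1)^ja_jx^{r-j}.
\]
The sequence $\nu_i$ is nonincreasing, the sequence $\frac12\deg H_i$ is nondecreasing, and both have sum $N$. So the exponent of $\rho$ in $a_j$ is nonnegative, and it is zero for $j=r$. Thus $a_j\in\R[u]$, $\deg a_j=2(\nu_1+\dots+\nu_j)$ and $a_r=S_0$.

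\emph{The roots at real points.} The rational function $y_{j+1}/y_j$ has no real pole, because $H_j\mid H_{j+1}$. It has no pole at infinity, because $\nu_{j+1}\le\nu_j$. So it is bounded on $\R$. Since
\[
 \frac{a_{j-1}a_{j+1}}{a_j^2}=\frac1{M^2}\,\frac{y_{j+1}}{y_j},
\]
(F7) shows that, for all large $M$, the polynomial $\chi(\tau,x)$ has $r$ distinct positive roots at every real $\tau$ with $S_0(\tau)\neq0$.

\emph{The roots at the points of $\Omega$.} Fix $\alpha\in\Omega$, and write $t=u-\alpha$ and $h_j=h_j(\alpha)$. Then $\ord_\alpha a_j=h_1+\dots+h_j$. Let $h_{p+1}=\dots=h_q=h$ be a maximal run of equal values. In $\chi(t^hz)$, the terms of least order in $t$ are those with $p\le j\le q$. After division by that power of $t$, the reduction modulo $t$ is
\[
 z^{r-q}\sum_{j=p}^q\gamma_j\,M^{j(r-j)}z^{q-j},
\]
where the $\gamma_j\in\C^\times$ do not depend on $M$. Regard the sum as a polynomial in $z$ over $\C((1/M))$. The function $j(r-j)$ is strictly concave, so the Newton polygon has $q-p$ different slopes and the roots are distinct. Its discriminant is therefore a nonzero polynomial in $M$, and for all large $M$ the sum has $q-p$ simple nonzero complex roots. By Hensel's lemma they lift to $q-p$ distinct roots of $\chi$ in $\Oo_\alpha$, all of order $h$. Going through all the runs, we find that
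\[
 \chi=\prod_j(x-x_j)\quad\text{over }\Oo_\alpha,\qquad \ord_\alpha x_j=h_j(\alpha).
\]

\emph{The matrix.} Fix $M$ large enough for these finitely many requirements. For each $\alpha\in\Omega$, Lemma~\ref{lem:local} gives a matrix $Z_\alpha$ of the prescribed type with $\det(xI_n-Z_\alpha\T Z_\alpha)=x^{n-r}\chi$. Let $A$ be the matrix given by Proposition~\ref{prop:glue}. By Cauchy--Binet, $a_j$ is the sum of the squares of the $j\times j$ minors of $A$. Leading terms of real squares cannot cancel, so $d_j(A)=\frac12\deg a_j=\nu_1+\dots+\nu_j$.

It remains to compare orders. At a real point $\tau$ the same absence of cancellation gives
\[
 2\ord_\tau\Delta_j(A)=\ord_\tau a_j=2\ord_\tau(e_1\cdots e_j).
\]
So $e_j(A)$ and $e_j$ have the same order at $\tau$. The same holds for $f_j(A)$ and $f_j$, because both pairs of chains satisfy (C2). At $\alpha\in\Omega$ we have $A=U_\alpha Z_\alpha V_\alpha$. By uniqueness of the pseudoinverse over $F_\alpha$, also $A^\dagger=V_\alpha\T Z_\alpha^\dagger U_\alpha\T$, so $A$ has the type of $Z_\alpha$. At every other point of the upper half-plane all the orders vanish, because $\prod_je_j(A)f_j(A)$ equals $a_r=S_0$ up to a constant. The polynomials are real, so $e_j(A)=e_j$ and $f_j(A)=f_j$.
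\end{proof}

\begin{remark}[rational entries]
Multiplying $A$ by a nonzero $g\in\R(u)$ multiplies every $e_j(A)$ and every $f_j(A)$ by $g$. So, by clearing denominators, (C1) and (C2) also characterize the chains of rational functions that come from a matrix in $\R(u)^{m\times n}$ of rank $r$.
\end{remark}

\section{Application to degree bounds}
\label{sec:degrees}

We first return to several parameters. Degrees are total degrees, and $d_j$ is again the largest degree of a $j\times j$ minor of $A$, with $d_0=0$.

\begin{corollary}[degree bounds]\label{cor:bounds}
Let $K$ be a Moore--Penrose field, and let $A\in P^{m\times n}$ have rank $r\ge1$ and degree at most $\delta$. Then
\[
 \deg\num(A^\dagger)=\deg\den(A^\dagger)+d_{r-1}-d_r,
\]
and
\begin{equation}\label{eq:bounds}
 \deg\den(A^\dagger)\le2r\delta-\deg(\Delta_r\Delta_{r-1}),\qquad
 \deg\num(A^\dagger)\le(2r-1)\delta-\deg(\Delta_r\Delta_{r-1}).
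\end{equation}
\end{corollary}

\begin{proof}
Over a Moore--Penrose field $\deg\sum_ig_i\bar g_i=2\max_i\deg g_i$, as one sees by comparing leading coefficients in a graded monomial order. Let $S_j$ be the sum of the norms of the $j\times j$ minors, so that $S_0=1$, $S_r=S$ and $\deg S_j=2d_j$. The characteristic polynomial of $A^*A$ is $\sum_j(-1)^jS_jx^{n-j}$. The matrix $A^\dagger(A^\dagger)^*$ inverts $A^*A$ on its image and vanishes on its kernel, so its trace is $S_{r-1}/S_r$. With $Q=\num(A^\dagger)$ and $q=\den(A^\dagger)$ this reads
\[
 S_r\tr(QQ^*)=q\bar q\,S_{r-1}.
\]
Taking degrees gives the identity. By Corollary~\ref{cor:poly}, $\deg q\le2d_r-\deg(\Delta_r\Delta_{r-1})$. Both bounds now follow from $d_j\le j\delta$.
\end{proof}

These bounds subtract $\deg(\Delta_r\Delta_{r-1})$ from those of \cite[Thm.~17]{Sendra}. The refinement for the denominator in \cite[Rem.~20]{Sendra} subtracts $\deg\Delta_r$. Theorem~\ref{thm:converse} shows that over $\R$, for $k\ge1$, no further correction in terms of the Smith form is possible.

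\begin{corollary}[sharpness and the list of denominators]\label{cor:sharp}
Let $1\le r\le\min(m,n)$, exclude the case $m=n=r$, and consider the matrices $A\in\R[u]^{m\times n}$ of rank $r$ and degree at most $\delta$.
\begin{enumerate}
\item[(a)] For every chain of monic polynomials $e_1\mid\dots\mid e_r$ with $\sum_j\deg e_j\le r\delta$, some $A$ with these invariant factors attains both bounds in \eqref{eq:bounds}.
\item[(b)] A monic $q\in\R[u]$ with $s$ real zeros, counted with multiplicity, equals $\den(A^\dagger)$ for some $A$ if and only if $\deg q+s\le2r\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $k\ge1$. For (a) take $f_j=e_j$ for $j<r$ and $f_r=e_r(1+u^2)^{r\delta-\sum_j\deg e_j}$. Then (C1) and (C2) hold, and $\sum_j\deg(e_jf_j)=2r\delta$. Theorem~\ref{thm:converse} with all $\nu_j=\delta$ gives a matrix with $d_j=j\delta$ and
\[
 \deg\den(A^\dagger)=\deg f_r=2r\delta-\deg(\Delta_r\Delta_{r-1}).
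\]
By Corollary~\ref{cor:bounds} the degree of the numerator is smaller by exactly $\delta$.

For (b) let $q_0$ be the product of the real linear factors of $q$, so that $\deg q_0=s$. If $q=f_r(A)$, then $q_0\mid e_r(A)$ by (C2), and (C3) gives the inequality. Conversely, if the inequality holds, the chains $(1,\dots,1,q_0)$ and $(1,\dots,1,q)$ satisfy (C1)--(C3).
\end{proof}

The condition on the $e_j$ in (a) is necessary, because their product divides a nonzero $r\times r$ minor. Taking all $e_j=1$, and regarding a matrix in $u_1$ as a matrix in $u_1,\dots,u_\ell$, we see that the bounds $(2r-1)\delta$ and $2r\delta$ are attained over $\R$ for every $(r,\delta,\ell)$ and every size other than $m=n=r$. This settles the sharpness question of \cite[Rem.~20]{Sendra}.

\section{Conclusions and future work}

Over any field with involution, and whenever $A^\dagger$ exists, the maximal minors of $A$ decide at which points of its domain the closed form can be specialized. This includes the points that the involution does not fix. The reduced denominator comes from the last term of a chain that interlaces with the invariant factors of $A$ and has product $T$. For real polynomial matrices in one parameter, this interlacing, the agreement of the two chains at the real points and the bound on $\deg S$ are the only constraints.

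We have not proved a converse over $\C$ with conjugation or in several parameters. In the first case the local structures at a point and at its conjugate are linked, and Lemma~\ref{lem:local} would need a replacement. In the second, the gluing argument uses facts that are special to one variable. It would also be natural to prescribe the minimal indices of $A$ together with the two Smith--McMillan forms.

\end{document}
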